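\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\reptitle}{}
\newtheorem*{repinner}{\reptitle}
\newenvironment{reptheorem}[1]{\renewcommand{\reptitle}{Theorem~\ref{#1}}\begin{repinner}}{\end{repinner}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\vex}{\mathbf{x}}
\newcommand{\vey}{\mathbf{y}}
\newcommand{\veb}{\mathbf{b}}
\newcommand{\ved}{\mathbf{d}}
\newcommand{\veg}{\mathbf{g}}
\newcommand{\veh}{\mathbf{h}}
\newcommand{\vel}{\mathbf{l}}
\newcommand{\veu}{\mathbf{u}}
\newcommand{\vexi}{\boldsymbol{\xi}}
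\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{When Is Convex Separable Optimization Harder than Linear Optimization?\\
An Instance-Optimal Reduction for All Constraint Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hochbaum and Shanthikumar~[JACM 1990] reduced separable convex integer programming to its linear counterpart for matrices with small subdeterminants.
We determine when such a reduction exists for arbitrary matrices, in the integer and in the mixed-integer case.
Variables are bounded and the objective is given by an evaluation oracle.
For continuous variables it is interpolated on a grid, which may be exponentially fine.
The linear subproblems may repeat columns and have fractional data.

We give one reduction that is optimal on every instance: its cost is linear in the number of evaluations made by the best deterministic algorithm for that instance, up to factors polynomial in the dimension and the logarithm of the grid size.
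In the worst case over objectives, this cost is governed by a geometric parameter of the feasible region, its \emph{tie number}.
A polynomial reduction exists if and only if the tie number is polynomial.
The tie number can be exponential even for $2$-stage stochastic programs with one first-stage variable and subdeterminants at most~$2$.
Such hardness is always fragile.
After the linear coefficients are perturbed by independent noise of inverse polynomial relative size, the reduction solves the perturbed problem exactly and is polynomial with high probability, for \emph{every} constraint matrix.
\end{abstract}

\section{Introduction}
In \textsc{Mixed Integer Programming}, the task is to find
\begin{equation}
\min f(\vex):\ E\vex=\veb,\ \ \vel\le\vex\le\veu,\ \ \vex\in\X:=\Z^{n_\Z}\times\R^{n_\R}, \label{MIP}\tag{MIP}
\end{equation}
for an integer matrix $E$ with $n=n_\Z+n_\R$ columns, a rational vector $\veb$, and finite rational bounds $\vel,\veu$.
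Throughout, $f(\vex)=\sum_i f_i(x_i)$ is separable convex, and the functions $f_i$ are known only through an oracle for their values.
We write (MILP) for the case of an explicit linear objective.

Does an algorithm for (MILP) yield one for~\eqref{MIP}?
Two general positive answers are known.
Hochbaum and Shanthikumar~\cite{HS90} reduce the pure integer problem to linear problems whose matrices consist of repeated columns of $E$.
Their overhead is polynomial in the largest subdeterminant $\Delta$ of $E$.
Chubanov~\cite{Chu16} reduces the purely continuous problem to linear programming for every matrix.
Beyond these, nonlinear objectives have been handled one class at a time.
Examples are integer programs of small treedepth~\cite{EHK19}, the extension by Ligthart~\cite{Lig26} of algorithms for block-structured integer programs with large entries, and the algorithm of Del Pia~\cite{DP26} for two-stage quadratic programs with continuous blocks.

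Brand, Koutecký, Lassota and Ordyniak~\cite{BKLO21} showed that the mixed-integer case is different.
For $n$-fold and $2$-stage stochastic matrices with small entries, (MILP) with integral data is fixed-parameter tractable~\cite{BKO21}, whereas~\eqref{MIP} is \textsf{NP}-hard and \textsf{W[1]}-hard, respectively.
Their proofs establish hardness for (MILP) with \emph{fractional} data and then encode that data in $f$.
This leaves open what convexity itself costs, once fractional data are allowed on the linear side.
In particular, their polynomial algorithm for $2$-stage stochastic programs with fixed block dimensions covers only linear objectives.

\subsection{Our Contributions}
We answer the question for all matrices, in the following model.
A \emph{region} $P$ consists of the constraints of~\eqref{MIP} and a grid, which cuts $[l_i,u_i]$ into $N_i$ \emph{cells} of equal length $\delta_i$.
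For integer variables, $\delta_i=1$.
Let $N=\max\{2,N_1,\dots,N_n\}$, and let $|P|$ be the encoding length of $P$, with the $N_i$ in binary.
An \emph{objective} is a separable convex function whose terms are affine on every cell.
An \emph{evaluation} returns the value of one $f_i$ at one grid point.

For integer variables this is no restriction.
For a continuous variable, replacing an $L$-Lipschitz term by its interpolant changes it by at most $L\delta_i$.
So a dependence on $\log N$ is the customary dependence on $\log(1/\epsilon)$, for an additive error $\epsilon$ in the value.

As in~\cite{HS90}, a reduction may call a solver for \emph{linear subproblems}.
These are instances of (MILP) with rational data whose matrix arises from $E$ by repeating columns, each copy keeping its type (integer or continuous).
A reduction is \emph{polynomial} if the numbers of evaluations, subproblems and copies are bounded by a polynomial in $|P|$.

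\subsubsection*{An Optimal Reduction.}
Let $\sigma(P,f)$ be the least number of secants of the functions $f_i$ that suffice to prove the optimal value (Definition~\ref{def:cert}).

\begin{theorem}\label{thm:reduction}
There is a deterministic algorithm that minimizes any objective $f$ over any region $P$ by solving $R=\Oh(\sigma(P,f)\log N)$ linear subproblems, each with at most $2R$ copies of each column, and making at most $4nR$ evaluations.
Moreover, $\sigma(P,f)\le q+n$ whenever some deterministic algorithm that is correct for all objectives on $P$ makes $q$ evaluations on $f$.
\end{theorem}

The competing algorithm may be tailored to $P$ and may use unlimited time.
Thus the reduction is instance-optimal in the sense of~\cite{FLN03}, up to a factor $\Oh(n\log N)$ and an additive term.
It follows that the only obstacle to reducing convex to linear optimization is a lack of information about $f$.
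We identify this obstacle geometrically.

\begin{definition}[Tie number]
A \emph{tie of size $k$} in variable $i$ consists of optimal solutions $\vex^1,\dots,\vex^k$ with $x^1_i<\dots<x^k_i$ such that $f_i$ is not affine on any of the intervals $[x^j_i,x^{j+1}_i]$.
The \emph{tie number} $\tau(P)$ is the largest size of a tie, over all variables and all objectives on $P$.
\end{definition}

\begin{theorem}\label{thm:ties}
For every region $P$ and objective $f$, we have $\sigma(P,f)\le 4n\tau(P)$.
Conversely, every algorithm that minimizes all objectives over $P$ makes at least $\tau(P)/3-3$ evaluations in the worst case.
The lower bound also holds for randomized algorithms that, with probability $2/3$, return a point within $\ell_\infty$-distance $\min_i\delta_i$ of an optimum.
\end{theorem}

We say that an algorithm runs in \emph{polynomial oracle time} if its number of evaluations is polynomial in $|P|$, and its running time is polynomial in $|P|$ and the length of the oracle's answers.

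\begin{corollary}\label{cor:iff}
A family of regions admits a polynomial reduction if and only if $\tau(P)$ is bounded by a polynomial in $|P|$.
For a class of matrices with column types that is closed under repeating columns, \eqref{MIP} is solvable in polynomial oracle time if and only if (MILP) is solvable in polynomial time and the tie number of its regions is polynomially bounded.
\end{corollary}

The two classical reductions correspond to two simple bounds on $\tau$ (Proposition~\ref{prop:bounds}).
Continuous regions have $\tau=1$, which gives a result of Chubanov's type for Lipschitz objectives.
Integer regions have $\tau\le n\Delta+1$, which gives a reduction of the Hochbaum--Shanthikumar type.
The tie number can be small even when $\Delta$ is huge.

\subsubsection*{Random Perturbations.}
Ties are coincidences, so one may hope that noise destroys them.
Uniqueness of the optimum is not enough, because near-ties are also expensive.
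The usual isolation arguments~\cite{BV06,RV07} give bounds that depend polynomially on the size of the domains, which here is exponential.
We prove a bound that is polylogarithmic in $N$ and does not depend on the constraints at all.

\begin{theorem}\label{thm:smoothed}
Let $P$ be any region and $f$ any objective.
Let $s_i>0$ be at least the difference between the largest and the smallest slope of $f_i$, and let $\phi\ge1$.
Let $\xi_1,\dots,\xi_n$ be independent, where $\xi_i$ has density at most $\phi/s_i$.
For every $\rho\in(0,1)$, with probability at least $1-\rho$, the algorithm of Theorem~\ref{thm:reduction} minimizes $f(\vex)-\vexi\vex$ exactly with
$R=\Oh(n^3\phi\rho^{-1}\log^2N)$.
Moreover, the expectation of $R$ is $\Oh(n^3\phi\log^2N\log(nN))$.
\end{theorem}

In the sense of smoothed analysis~\cite{ST04}, the thesis of Hochbaum and Shanthikumar therefore holds for every integer and mixed-integer program.

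\subsubsection*{Regions with Exponentially Many Ties.}
In the worst case, the thesis fails in the simplest $2$-stage stochastic setting.

\begin{theorem}\label{thm:twostage}
For every $K\ge1$ there is a $2$-stage stochastic region with tie number at least $2^K$.
It has one first-stage variable, $K$ blocks of size $2\times3$, $\|E\|_\infty=1$, $\Delta=2$, integral $\veb,\vel,\veu$, and $\delta_i=2^{-K}$ for the continuous variables.
Explicit piecewise linear objectives can be minimized over it in polynomial time.
\end{theorem}

By Theorem~\ref{thm:ties}, finding a point within distance $\epsilon=2^{-K}$ of an optimum takes $\Omega(2^K)$ evaluations.
So the algorithm of~\cite[Theorem~2]{BKLO21} has no analogue for separable convex oracles with running time polynomial in $K$ and $\log(1/\epsilon)$.
This needs no complexity assumption.
For pure integer programs, one equation suffices if its coefficients are large.

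\begin{theorem}\label{thm:onerow}
Integer linear programs with a single equation whose coefficients are powers of two are solvable in polynomial time.
For every $K\ge1$, such an equation in $K+1$ integer variables, with $\Delta=4^{K-1}$ and $N=2^{K+1}$, defines a region with tie number at least $\sqrt\Delta$.
\end{theorem}

Hence the dependence on $\Delta$ in~\cite{HS90} cannot be made polylogarithmic.

\subsection{Organization}
Sect.~\ref{sec:prelim} fixes notation.
The reduction is in Sect.~\ref{sec:reduction}, the tie number in Sect.~\ref{sec:ties}, and the smoothed analysis in Sect.~\ref{sec:smoothed}.
Sects.~\ref{sec:twostage} and~\ref{sec:onerow} construct the regions with many ties.

\section{Preliminaries}\label{sec:prelim}
Vectors are set in boldface, $[k]=\{1,\dots,k\}$, and $\log$ is the binary logarithm.
We assume that $l_i<u_i$, that integer variables have integer bounds, and that $P$ is feasible.
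The last condition is tested by one linear subproblem.
We also write $P$ for the feasible set, which is compact.

Objectives take rational values at grid points.
The exception is Sect.~\ref{sec:smoothed}, where the noise is real and we only count subproblems and evaluations.
The bounds of Theorem~\ref{thm:reduction} do not use rationality.

The cells of variable $i$ are numbered $1,\dots,N_i$ from left to right.
A \emph{grid function} is a convex function on $[l_i,u_i]$ that is affine on every cell.
The \emph{secant} $\lambda_{i,c}$ is the affine function that agrees with $f_i$ on cell $c$.
By convexity, $\lambda_{i,c}\le f_i$.
For a finite nonempty family $\Lambda$ of affine functions, $\env\Lambda$ is the grid function that agrees with $\max\Lambda$ at all grid points.

A \emph{selection} $C=(C_1,\dots,C_n)$ consists of nonempty sets $C_i\subseteq[N_i]$, and has size $|C|=\sum_i|C_i|$.
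Its \emph{model} is
\[
f^C(\vex)=\sum_{i=1}^n f^C_i(x_i),\qquad f_i^C=\env\{\lambda_{i,c}: c\in C_i\}.
\]
The model is an objective.
It satisfies $f^C_i\le f_i$, with equality on the cells of $C_i$, and it can only increase when cells are added.
The following linearization is standard.

\begin{lemma}\label{lem:linearize}
If $|C_i|\le k$ for all $i$, then $f^C$ can be minimized over $P$ by one linear subproblem with at most $2k$ copies of each column.
\end{lemma}
\begin{proof}
A maximum of $k$ affine functions has at most $k-1$ breakpoints.
Interpolation replaces each of them by at most two grid points, so $f_i^C$ has fewer than $2k$ pieces.
Substitute $x_i=l_i+\sum_j x_{ij}$, where $x_{ij}$ ranges from $0$ to the length of the $j$th piece and has the slope of that piece as its cost.
If $x_i$ is an integer variable, these lengths are integers, and we let the $x_{ij}$ be integer variables.
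Since the slopes increase, the cheapest way to represent $x_i$ fills the pieces in order, at cost $f_i^C(x_i)-f_i^C(l_i)$.
\end{proof}

Fix the integer variables, and confine each continuous variable to one cell.
What remains of $P$ is a rational polytope on which every objective is affine.
Let $V$ be the set of vertices of all these polytopes.
Then $V$ is a finite set of rational points, and every objective attains its minimum over $P$ in $V$.

A sum $\ved=\sum_j\veg^j$ is \emph{conformal} if, in each coordinate, no two summands have opposite signs.
The \emph{Graver basis} $\mathcal G(E)$ consists of the nonzero integer vectors in $\ker E$ that are not conformal sums of two such vectors.
Every integer vector in $\ker E$ is a conformal sum of elements of $\mathcal G(E)$, and these elements have $\ell_\infty$-norm at most $n\Delta$~\cite[Chapter~3]{Onn10}.

\section{An Instance-Optimal Reduction}\label{sec:reduction}
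Our algorithm is a form of outer approximation~\cite{Kel60,HBO14} that refines its model by bisection, as adaptive methods for nonlinear mixed-integer programs do~\cite{BGS20}.
The contribution lies in the analysis.
As in Clarkson's algorithm~\cite{Cla95}, every unsuccessful round is charged to an element of a small, unknown certificate.

\subsection{Certificates}
Let $\gamma=\min_P f$.

\begin{definition}[Certificate]\label{def:cert}
A selection $C$ is a \emph{certificate} if $\min_P f^C=\gamma$.
We write $\sigma(P,f)$ for the least size of a certificate.
\end{definition}

The selection of all cells is a certificate, so $n\le\sigma(P,f)\le nN$.

\begin{lemma}\label{lem:transcript}
If a deterministic algorithm minimizes every objective over $P$ and makes $q$ evaluations on $f$, then $\sigma(P,f)\le q+n$.
\end{lemma}
\begin{proof}
Let $\vex^*$ be its output on $f$.
Select one cell containing each evaluated point, and for each $i$ one cell containing $x_i^*$.
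This gives a selection $C$ with $|C|\le q+n$.
The objective $f^C$ gives the same answers to all evaluations, so the algorithm also returns $\vex^*$ on $f^C$.
Hence $\min_Pf^C=f^C(\vex^*)=f(\vex^*)=\gamma$.
\end{proof}

A minimizer of the model of a certificate need not minimize $f$.
Two extra cells for each selected cell repair this.

\begin{lemma}\label{lem:strict}
For every certificate $C$ there is a selection $D$ with $|D|\le3|C|$ such that every $\vex\in P$ satisfies $f^D(\vex)=f(\vex)$ or $f^D(\vex)>\gamma$.
\end{lemma}
\begin{proof}
For each $c\in C_i$, consider the maximal interval on which $f_i=\lambda_{i,c}$.
Let $D_i$ contain $c$ and the at most two cells that adjoin this interval from outside.

Let $p$ be a grid point with $f_i^C(p)<f_i(p)$, and let $c\in C_i$ attain the maximum at $p$.
Then $p$ lies outside the interval of $c$, say to the right of its right end $t$.
The secant of the cell starting at $t$ agrees with $\lambda_{i,c}$ at $t$ and is strictly steeper.
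So $f_i^D(p)>f_i^C(p)$.
By interpolation, $f_i^C(t')<f_i(t')$ implies $f_i^D(t')>f_i^C(t')$ for every $t'\in[l_i,u_i]$.

Now let $\vex\in P$.
If $f^C(\vex)=f(\vex)$, then $f^D(\vex)=f(\vex)$.
Otherwise $f^D(\vex)>f^C(\vex)\ge\gamma$.
\end{proof}

\subsection{The Algorithm}
The algorithm maintains a selection $Q$, starting from $Q_i=\{1\}$ for all $i$.
A \emph{gap} of $Q_i$ is a maximal set of consecutive cells outside $Q_i$.
One round consists of three steps.
\begin{enumerate}
\item Compute a minimizer $\vex$ of $f^Q$ over $P$, using Lemma~\ref{lem:linearize}.
\item For each $i$, choose a cell $c_i$ containing $x_i$ and evaluate $f_i$ at its endpoints. If $f(\vex)=f^Q(\vex)$, return $\vex$.
\item For each $i$ with $f_i^Q(x_i)<f_i(x_i)$, add to $Q_i$ a median cell of the gap that contains $c_i$.
\end{enumerate}
In Step~3 we have $c_i\notin Q_i$, because the model is exact on selected cells.
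Note that the new secant is taken in the middle of the gap, and not at the solution $x_i$.

\begin{lemma}\label{lem:local}
Let $t$ lie in a cell $c$ that belongs to a gap $G$ of $Q_i$.
If a selection $D$ satisfies $f_i^D(t)>f_i^Q(t)$, then $D_i\cap G\ne\emptyset$.
\end{lemma}
\begin{proof}
There are an endpoint $p$ of $c$ and a cell $d\in D_i$ with $\lambda_{i,d}(p)>f_i^Q(p)$.
In particular, $d\notin Q_i$.
If $d\notin G$, then some $e\in Q_i$ lies strictly between $d$ and $c$.
Convexity then gives $\lambda_{i,d}(p)\le\lambda_{i,e}(p)\le f_i^Q(p)$, a contradiction.
\end{proof}

\begin{reptheorem}{thm:reduction}
The algorithm returns an optimal solution after $R\le3\sigma(P,f)(\lfloor\log N\rfloor+1)+1$ rounds.
It uses at most $2R$ copies of each column and at most $4nR$ evaluations.
Moreover, $\sigma(P,f)\le q+n$ for $q$ as in Lemma~\ref{lem:transcript}.
\end{reptheorem}
\begin{proof}
Since $f^Q\le f$, every round has $f^Q(\vex)\le\gamma$.
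So a returned solution is optimal.

Apply Lemma~\ref{lem:strict} to a smallest certificate to obtain $D$.
Consider a round that does not stop, so that $f^Q(\vex)<f(\vex)$.
Both alternatives of Lemma~\ref{lem:strict} give $f^D(\vex)>f^Q(\vex)$.
Hence some $i$ satisfies $f_i(x_i)\ge f_i^D(x_i)>f_i^Q(x_i)$.
Step~3 splits the gap of $c_i$, and by Lemma~\ref{lem:local} this gap contains a cell $d\in D_i$.
Charge the round to $(i,d)$.

After the split, either $d\in Q_i$, or the gap containing $d$ has at most half its previous size.
So each pair is charged at most $\lfloor\log N\rfloor+1$ times, which bounds $R$.

Every round adds at most one cell to each $Q_i$, so $|Q_i|\le R$, and Lemma~\ref{lem:linearize} bounds the number of copies.
Each selected cell and each $c_i$ costs two evaluations, for a total of at most $4nR$.
The last claim is Lemma~\ref{lem:transcript}.
\end{proof}

Apart from the linear subproblems, the work is polynomial in $R$, $|P|$ and the length of the oracle's answers.
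The algorithm needs no knowledge of $\sigma$, $\tau$ or $\Delta$.

\section{The Tie Number}\label{sec:ties}

\subsection{Ties Characterize the Worst Case}
To turn a large certificate into a large tie, we lower its secants until each is held in place by a feasible point.
This adapts the argument of Bell and Scarf for the Helly number of the integer lattice~\cite{Bel77,Sca77}.
Helly numbers are related to optimality certificates for general convex functions in~\cite{BCCWW17}.

\begin{lemma}\label{lem:lowering}
If $C$ is an inclusion-minimal certificate, then $|C_i|\le4\tau(P)$ for every $i$.
\end{lemma}
\begin{proof}
Fix $i$ and let $k=|C_i|$.
Since $\tau(P)\ge1$, we may assume $k\ge2$.
Secants of equal slope coincide, so by minimality we can list the secants of $C_i$ as $\mu_1,\dots,\mu_k$ with strictly increasing slopes.
Put $h(\vex)=\sum_{j\ne i}f_j^C(x_j)$.
Call a list $\Lambda$ of affine functions \emph{valid} if $h(\vex)+(\env\Lambda)(x_i)\ge\gamma$ for all $\vex\in V$.
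Our list is valid.
By minimality, deleting any member makes it invalid, and this remains so if the other members are lowered.

For $s=1,\dots,k$ in turn, decrease the constant term of $\mu_s$ as far as validity allows.
The decrease is finite, because a sufficiently low member acts as if deleted.
It is attained and rational, because each of the finitely many validity conditions is continuous and piecewise linear in the decrease, with rational data.
From now on, $\mu_1,\dots,\mu_k$ denotes the final list, and $g$ its envelope.

Any further decrease of a single $\mu_s$ destroys validity: this was true right after step $s$, and later steps only lowered the envelope.
As $V$ is finite, one point $\vex^s\in V$ violates validity for arbitrarily small decreases of $\mu_s$.
By continuity, $h(\vex^s)+g(x^s_i)=\gamma$.
So $\vex^s$ is optimal for the objective $h(\vex)+g(x_i)$.
Moreover, arbitrarily small decreases of $\mu_s$ change the envelope at $x^s_i$.
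Hence $x_i^s$ lies in a cell with an endpoint $t_s$ at which $\mu_s$ is strictly larger than all other members.

The slopes increase, so $t_1<\dots<t_k$.
These are grid points and $|x_i^s-t_s|\le\delta_i$, so for $s\le k-4$ we get
\[
x_i^s\le t_{s+1}<t_{s+2}<t_{s+3}\le x_i^{s+4}.
\]
The function $g-\mu_{s+2}$ is positive at $t_{s+1}$ and $t_{s+3}$ and zero at $t_{s+2}$.
So $g$ is not affine on $[x_i^s,x_i^{s+4}]$.
Thus $\vex^1,\vex^5,\vex^9,\dots$ is a tie of size $\lceil k/4\rceil$.
\end{proof}

\begin{lemma}\label{lem:adversary}
Suppose that a randomized algorithm always makes at most $q$ evaluations, and that for every objective it returns, with probability at least $2/3$, a point within $\ell_\infty$-distance $\min_i\delta_i$ of an optimum.
Then $q\ge\tau(P)/3-3$.
\end{lemma}
\begin{proof}
Let $\vex^1,\dots,\vex^\tau$ be a tie in variable $i$ for an objective $f$, where $\tau=\tau(P)\ge3$.
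For $j<\tau$, choose a grid point $\kappa_j\in(x_i^j,x_i^{j+1})$ at which the slope of $f_i$ strictly increases.
Put $\kappa_\tau=u_i$.

For each even $j$ with $2\le j\le\tau-1$, let $J_j=(\kappa_{j-1},\kappa_{j+1})$.
Let $\theta_j$ be the tent function that is $0$ outside $J_j$, is $1$ at $\kappa_j$, and is affine on either side of $\kappa_j$ within $J_j$.
There are $m\ge\tau/2-1$ such intervals.
They are disjoint, and each has length at least $2\delta_i$.

For small rational $\epsilon>0$, the function $f_i-\epsilon\theta_j$ is convex.
Indeed, the subtraction lowers the slope jump only at $\kappa_{j\pm1}$, where the jump was positive or the domain ends.
So $f^j(\vex)=f(\vex)-\epsilon\theta_j(x_i)$ is an objective.
We have $f^j(\vex^j)<\min_Pf$, and $f^j(\vex)=f(\vex)$ whenever $x_i\notin J_j$.
Hence every optimum of $f^j$ has its $i$th coordinate in $J_j$.

Fix the random bits and run the algorithm on $f$.
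Its evaluations hit at most $q$ of the intervals.
The $i$th coordinate of its output is within $\delta_i$ of at most two of them.
For every other $j$, the run on $f^j$ is identical and fails.
Averaging over $j$ and the random bits gives $(q+2)/m\ge2/3$, and so $q\ge\tau/3-3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties} and Corollary~\ref{cor:iff}]
The theorem follows from Lemmas~\ref{lem:lowering} and~\ref{lem:adversary}.
If $\tau$ is polynomially bounded, then Theorem~\ref{thm:reduction} gives a polynomial reduction with $R=\Oh(n\tau\log N)$.
If the class is closed under repeating columns and (MILP) is polynomial on it, this reduction runs in polynomial oracle time.
Conversely, a polynomial bound on the number of evaluations bounds $\tau$ by Lemma~\ref{lem:adversary}.
Finally, a linear function is an objective on any grid, so an algorithm for~\eqref{MIP} solves (MILP).
\end{proof}

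\subsection{Matrices with Few Ties}
Upper bounds on $\tau$ come from the exchange inequality behind Graver test sets~\cite{MSW04}.

\begin{lemma}\label{lem:split}
Let $\vex,\vey$ be two members of a tie in variable $i$.
If $\vey-\vex=\veg+\veh$ is a conformal sum with $\veg,\veh\in\X\cap\ker E$, then $g_i=0$ or $h_i=0$.
\end{lemma}
\begin{proof}
Both $\vex+\veg$ and $\vex+\veh$ are feasible.
For every $j$, the numbers $x_j+g_j$ and $x_j+h_j$ are convex combinations of $x_j$ and $y_j$ with complementary weights.
Hence $f_j(x_j+g_j)+f_j(x_j+h_j)\le f_j(x_j)+f_j(y_j)$.
If $g_ih_i\ne0$, this is strict for $j=i$, since $f_i$ is not affine between $x_i$ and $y_i$.
Summing over $j$ contradicts the optimality of $\vex$ and $\vey$.
\end{proof}

\begin{proposition}\label{prop:bounds}
Let $P$ be a region with matrix $E$.
\begin{enumerate}
\item[(a)] $\tau(P)\le2^{n_\Z}$. In particular, $\tau(P)=1$ if all variables are continuous.
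\item[(b)] If $n_\R=0$, then $\tau(P)\le1+\max_i|\{g_i:\veg\in\mathcal G(E),\ g_i>0\}|\le1+n\Delta$.
\item[(c)] If $n_\R=0$ and deleting $k$ columns of $E$ leaves a totally unimodular matrix, then $\tau(P)\le2^k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\vex\ne\vey$ belong to a tie in variable $i$, and put $\ved=\vey-\vex$.

(a) If the integer parts of $\vex$ and $\vey$ agree modulo $2$, then $\veg=\veh=\ved/2$ contradicts Lemma~\ref{lem:split}.

(b) Write $\ved$ as a conformal sum of Graver elements.
By Lemma~\ref{lem:split}, exactly one summand has a nonzero $i$th entry, and this entry is $d_i$.
Now let $\vex$ be the first member of the tie and let $\vey$ range over the others.

(c) Suppose that $\ved$ is even on the $k$ deleted columns.
The polytope $\{\veg:E\veg=\mathbf 0,\ \lfloor\ved/2\rfloor\le\veg\le\lceil\ved/2\rceil\}$ contains $\ved/2$, and these $k$ coordinates are fixed to integers on it.
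By total unimodularity, it contains an integer point $\veg$.
The sum $\ved=\veg+(\ved-\veg)$ is conformal.
As $f_i$ is affine on cells, $|d_i|\ge2$, so both summands are nonzero in coordinate $i$.
This contradicts Lemma~\ref{lem:split}.
\end{proof}

The first bound in (b) counts the distinct entries of Graver elements and ignores their size.
Bound (c) does not depend on the entries of the $k$ columns.

\section{Smoothed Analysis for Arbitrary Matrices}\label{sec:smoothed}
The isolation lemmas of~\cite{BV06,RV07} bound the gap between the best and the second best solution.
We need a gap that grows, as we move away from the optimum, in the way a prescribed convex function does.
A random tilt provides this.

\begin{lemma}[Tilting Lemma]\label{lem:tilt}
Let $F$ be continuous on $P$.
Let $\psi$ be a grid function for variable $i$, with secants $\ell_c$ and slopes $a_1\le\dots\le a_{N_i}$.
For all $\zeta\in\R$ outside a set of measure at most $a_{N_i}-a_1$, there is a cell $c$ such that
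\[
F(\vex)-\zeta x_i\ \ge\ \min_{\vey\in P}\bigl(F(\vey)-\zeta y_i\bigr)+\psi(x_i)-\ell_c(x_i)\qquad\text{for all }\vex\in P.
\]
\end{lemma}
\begin{proof}
For each $z\in\R$, choose a minimizer $\vex(z)$ of $F(\vex)-\psi(x_i)-zx_i$ over $P$.
Adding the optimality inequalities for two values of $z$ shows that $x_i(z)$ is nondecreasing in $z$.
Let $I_c$ be the set of $z$ for which $c$ is the first cell containing $x_i(z)$.
The nonempty sets $I_c$ are intervals that partition $\R$ from left to right.

Let $z\in I_c$ and $\zeta=z+a_c$.
Up to an additive constant,
\[
F(\vex)-\zeta x_i=\bigl(F(\vex)-\psi(x_i)-zx_i\bigr)+\bigl(\psi(x_i)-\ell_c(x_i)\bigr).
\]
The point $\vex(z)$ minimizes both brackets, the second with value $0$.
So the claimed inequality holds for this $\zeta$ and $c$.
It therefore holds on each translate $I_c+a_c$.
The translations are nondecreasing in $c$, so the translates cover $\R$ except for intervals of total length at most $a_{N_i}-a_1$.
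\end{proof}

We will take for $\psi$ a small multiple of a strictly more convex version of $f_i$.
Let $\hat f_i$ be a grid function whose slope on cell $c$ is the slope of $f_i$ plus $c\,s_i/N_i$.
Its slopes lie in an interval of length at most $2s_i$.

\begin{lemma}\label{lem:approx}
Let $\hat\lambda$ be the secant of $\hat f_i$ on a cell $c^*$, and let $0<\epsilon\le1$.
There is a set $C_i$ of $\Oh(\epsilon^{-1}\log N)$ cells with $f_i-f_i^C\le\epsilon(\hat f_i-\hat\lambda)$ on $[l_i,u_i]$.
\end{lemma}
\begin{proof}
Both sides are affine on cells, so it suffices to consider grid points.
Selecting $c^*$ takes care of its two endpoints.
We treat the cells to the right of $c^*$; the left side is symmetric.

For $c>c^*$, let $b_c$ be the slope of $\hat f_i-\hat\lambda$ on cell $c$.
These numbers increase with $c$ and lie in $[s_i/N_i,\,2s_i]$.
Group the cells by the value of $\lfloor\log_{1+\epsilon}(b_cN_i/s_i)\rfloor$, and select the first cell of each group.
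There are $\Oh(\epsilon^{-1}\log N)$ groups.

Let $p$ be the right endpoint of a cell $c>c^*$, and let $d$ be the first cell of its group.
On a cell $e$ with $d\le e\le c$, the slope of $f_i-\lambda_{i,d}$ is at most $b_e-b_d\le\epsilon b_e$.
Therefore
\[
f_i(p)-f_i^C(p)\ \le\ f_i(p)-\lambda_{i,d}(p)\ \le\ \epsilon\,\delta_i\sum_{e=d}^{c}b_e\ \le\ \epsilon\bigl(\hat f_i(p)-\hat\lambda(p)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
Let $\tilde f(\vex)=f(\vex)-\vexi\vex$ and $\tilde\gamma=\min_P\tilde f$, and put $\eta=\rho/(2n\phi)$.
Fix $i$ and condition on all $\xi_j$ with $j\ne i$.
Apply Lemma~\ref{lem:tilt} with $F(\vex)=f(\vex)-\sum_{j\ne i}\xi_jx_j$ and $\psi=\eta\hat f_i$.
The exceptional set has measure at most $2\eta s_i$, so $\xi_i$ lies in it with probability at most $2\eta\phi=\rho/n$.

By a union bound, with probability at least $1-\rho$ every $i$ has a secant $\hat\lambda_i$ of $\hat f_i$ such that
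$\tilde f(\vex)\ge\tilde\gamma+\eta\bigl(\hat f_i(x_i)-\hat\lambda_i(x_i)\bigr)$ on $P$.
Averaging these $n$ inequalities gives
\[
\tilde f(\vex)\ \ge\ \tilde\gamma+\frac\eta n\sum_{i=1}^n\bigl(\hat f_i(x_i)-\hat\lambda_i(x_i)\bigr)\qquad\text{for all }\vex\in P.
\]
Let $C$ be the selection given by Lemma~\ref{lem:approx} with $\epsilon=\eta/n$.
Subtracting a linear function does not change the error of a model, so $\tilde f-\tilde f^C=f-f^C$.
By the choice of $C$, this error is at most the last term of the displayed inequality.
Hence $\tilde f^C\ge\tilde\gamma$ on $P$, and $C$ is a certificate for $\tilde f$.

We have shown that $\Pr[\sigma(P,\tilde f)>B/\rho]\le\rho$ for all $\rho\in(0,1)$, where $B=\Oh(n^3\phi\log N)$.
Since always $\sigma\le nN$, integrating the tail bounds the expectation of $\sigma$ by $\Oh(B\log(nN))$.
Theorem~\ref{thm:reduction} now gives both claims.
\end{proof}

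\section{Exponentially Many Ties in $2$-Stage Stochastic MIPs}\label{sec:twostage}
A block with one binary variable can contribute the minimum of two convex functions of the first-stage variable.
We arrange that $K$ such minima add up to a concave function with $2^K$ pieces.
The construction is inspired by the expansion of a parabola into sawtooth functions~\cite{Yar17}.

\begin{lemma}\label{lem:sawtooth}
Let $M=2^K$.
There are convex functions $a_k,b_k$ on $[0,M]$, for $0\le k<K$, which are affine between consecutive integers and such that the slope of $H=\sum_k\min\{a_k,b_k\}$ drops by $2$ at every integer in $(0,M)$.
\end{lemma}
\begin{proof}
For $j\in[M-1]$, let $\nu(j)$ be the exponent of $2$ in $j$.
Define
\[
d_k(t)=\dist(t,2^{k+2}\Z)-2^k,\qquad c_k(t)=\sum_{j\in[M-1]:\ \nu(j)>k}|t-j|.
\]
The function $d_k$ has slopes $\pm1$.
Inside $(0,M)$, it changes direction exactly at the $j$ with $\nu(j)>k$, and changes sign exactly at the $j$ with $\nu(j)=k$.
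The slope of $c_k$ rises by $2$ wherever $d_k$ changes direction.
So $a_k=3^k(c_k+d_k)$ and $b_k=3^k(c_k-d_k)$ are convex.

Their minimum is $3^k(c_k-|d_k|)$.
Its slope jumps at $j$ by $4\cdot3^k$ if $\nu(j)>k$, by $-2\cdot3^k$ if $\nu(j)=k$, and not at all otherwise.
At a point $j$ with $\nu(j)=\nu$, the slope of $H$ thus jumps by $4\sum_{k<\nu}3^k-2\cdot3^\nu=-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twostage}]
The first-stage variable $x\in[0,1]$ is continuous.
Block $k$, for $0\le k<K$, has an integer variable $y_k\in\{0,1\}$, continuous variables $v_k\in[-1,1]$ and $w_k\in[0,2]$, and the constraints
\[
v_k=x-y_k,\qquad w_k=x+y_k.
\]
To compute a subdeterminant, expand along columns with at most one nonzero entry for as long as possible.
If anything nonsingular remains, it is the $2\times2$ matrix of $x$ and one $y_k$.
So $\Delta=2$.

\smallskip\noindent\textit{The objective.}
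Put $\alpha_k(x)=a_k(Mx)$ and $\beta_k(x)=b_k(Mx)$, and let $L$ be an integer Lipschitz constant for all these functions.
The costs of $v_k$ and $w_k$ are
\[
\begin{cases}\alpha_k(0)-Lv_k& v_k\le0,\\ \alpha_k(v_k)& v_k\ge0,\end{cases}
\qquad\text{and}\qquad
\begin{cases}0& w_k\le1,\\ \beta_k(w_k-1)-\beta_k(0)+L(w_k-1)& w_k\ge1.\end{cases}
\]
Both are grid functions.
The cost of $y_k$ is $(\beta_k(0)-\alpha_k(0)-L)\,y_k$.
Block $k$ then costs $\alpha_k(x)$ if $y_k=0$, and $\beta_k(x)$ if $y_k=1$.

Finally, give $x$ the cost $-H(Mx)$.
By Lemma~\ref{lem:sawtooth}, this is a grid function whose slope increases at every interior grid point.
For every $x\in[0,1]$, the best choice of the $y_k$ has total cost $0$.
So every $x$ extends to an optimal solution, and the midpoints of the $2^K$ cells of $x$ give a tie.

\smallskip\noindent\textit{Explicit objectives.}
Given an explicit piecewise linear objective, list $0$, $1$, and all values of $x$ at which one of the terms has a breakpoint for $y_k=0$ or $y_k=1$.
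Between consecutive listed values, the least total cost is a concave function of $x$.
It therefore suffices to try the listed values, optimizing each block separately.
\end{proof}

The mixed Graver elements of $2$-stage stochastic matrices have bounded $\ell_\infty$-norm~\cite[Theorem~6]{BKLO21}.
So Proposition~\ref{prop:bounds}(b) has no analogue that bounds $\tau$ by the mixed Graver norm.

\section{Exponentially Many Ties on One Equation}\label{sec:onerow}
\begin{proof}[Proof of Theorem~\ref{thm:onerow}]
\textit{The tie.}
Consider integer variables $x_0,\dots,x_K\in[-2^K,2^K]$ with
\[
x_0+\sum_{k=1}^K4^{K-k}x_k=0 .
\]
Put $r_0=0$, $r_k=4r_{k-1}-x_k$ and $z_k=r_k-2r_{k-1}$.
These are integral linear forms in $x_1,\dots,x_K$, and the equation says $x_0=r_K$.
We have the identity $2z_k^2=r_k^2+x_k^2-8r_{k-1}^2$.
Multiplying it by $8^{K-k}$ and summing, we find that on the feasible set
\[
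x_0^2+\sum_{k=1}^K8^{K-k}\bigl(x_k^2-2z_k\bigr)\ =\ 2\sum_{k=1}^K8^{K-k}z_k(z_k-1).
\]
The left side is separable convex; we interpolate it at the integers to get an objective.
The right side is nonnegative, and it vanishes if all $z_k\in\{0,1\}$.

Every choice of $z_1,\dots,z_K\in\{0,1\}$ determines a solution with $0\le r_k<2^k$ and $x_k=2r_{k-1}-z_k$, which respects the bounds.
In this solution, $x_0$ is the number with binary digits $z_1\dots z_K$.
The $2^{K-1}=\sqrt\Delta$ solutions with even $x_0$ form a tie.

\smallskip\noindent\textit{The linear problem.}
This is the known greedy method for divisible item sizes (cf.~\cite{VA97}), which we include for completeness.
Shift the variables so that $\vel=\mathbf 0$, and view variable $j$ as $u_j$ identical items whose size is its coefficient.
We seek a cheapest set of items of total size $b\ge0$.

Sort the items of size $1$ by cost.
If the problem is feasible, some optimal solution uses an initial segment of this list, whose length has the parity of $b$.
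If $b$ is odd, commit to the first item and decrease $b$ by one; if there is no such item, the problem is infeasible.
Glue the remaining items of size $1$ into consecutive pairs, and discard a last unpaired item.
Then halve $b$ and all sizes.
This preserves the optimum, and $b=0$ after $\Oh(\log(b+2))$ rounds.

Store the items as at most $n$ runs of identical items together with $m$ single items.
Pairs formed inside a run again form a run, and each run passes at most two items to other pairs.
So a round replaces $m$ by at most $m/2+n$, and $m\le2n$ throughout.
\end{proof}

\section{Takeaways and Open Problems}
For objectives given by an oracle, the difficulty of~\eqref{MIP} has two separate sources.
One is linear optimization with repeated columns and fractional data, which accounts for the lower bounds in~\cite{BKLO21}.
The other is the tie number.
By Corollary~\ref{cor:iff}, there is no third.
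To extend a linear algorithm to separable convex objectives, it is thus enough to bound the number of ties, and this is also necessary.

The second source is a worst-case phenomenon.
By Theorem~\ref{thm:smoothed}, it disappears under a small random change of the linear coefficients, whatever the matrix.
In particular, the regions of Theorems~\ref{thm:twostage} and~\ref{thm:onerow} become easy after such a change.

Three questions remain.
First, the bounds $\tau/3-3$ and $\Oh(n^2\tau\log N)$ on the number of evaluations leave a gap, and we do not know the right power of $n$.
Second, for continuous variables we minimize an interpolant, which approximates the optimal value of the original function but need not locate its minimizer.
It would be interesting to characterize the cost of that stronger guarantee.
Third, our reduction uses in an essential way that every term has one argument.
Is there an instance-optimal reduction for sums of convex functions of two variables each?

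\end{document}
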